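# The Limit Distributions of Prototypes for Strictly Convex Information Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

An information function represents a distribution $P$ if the uniform distribution on the optimal prototypes converges weakly to $P$. We consider strictly convex Lipschitz information functions, and distributions on $\mathbb R^d$ with finite first moment and infinite support. We show that $P$ can be represented if and only if its closed support has no isolated points. More generally, the possible limits are exactly the probability measures on the non-isolated points of the support. No such function represents two different distributions whose density ratio $w$ is bounded and bounded away from $0$. If the prototypes converge for both distributions and $w$ is also continuous, the density ratio of the limits is proportional to $w^{s/(2+s)}$ for some $s\in[0,d]$. Every $s\in[0,d]$ occurs.

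*AMS 2020 subject classifications.* Primary 60D05; secondary 62H30, 52A41.

*Key words and phrases.* Prototypes, information function, Bregman quantization, point density, quantization dimension, Theorem of Zador.

## 1 Introduction

The prototypes of an optimal partition are often read as a picture of the underlying distribution, although they are usually not distributed like it. For a distribution $P$ on $\mathbb R^d$ and a convex information function $f$, the quantization error is

$$\Delta_n(f,P)=\inf\Big\{\int f\,dP-\sum_i P(B_i)f(p_i)\Big\}.\tag{1}$$

The infimum runs over Borel partitions into at most $n$ classes $B_i$ of positive mass, and $p_i$ is the mean of $P$ on $B_i$. The means of an optimal partition are the prototypes, and $\hat Q_n$ is the uniform distribution on them. This is the setting of Pötzelberger and Strasser [11], also known as clustering with Bregman divergences [1]. The choice $f=\|.\|^2$ gives $k$-means clustering.

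If $P$ has a density $p$ and a moment of order greater than $2$, the $k$-means prototypes have a limit density proportional to $p^{d/(2+d)}$ (Graf and Luschgy [5, Theorem 7.5]). Pötzelberger [10, Corollary 3] treats twice differentiable $f$ with positive definite Hessian. Under regularity and tail conditions he obtains a limit density proportional to

$$(\det f'')^{1/(2+d)}\,p^{d/(2+d)},\tag{2}$$

together with a counterpart on regular sets of integer dimension. If $f$ solves the Monge–Ampère equation $\det f''=cp^2$, the limit is $P$ itself, and he suggests regarding the prototypes as generalized multivariate quantiles.

Later work on smooth Bregman divergences includes that of Liu and Belkin [9] on the limit of the prototypes, and the Theorem of Zador of Boutoille and Pagès [2] for $C^2$ functions with positive definite Hessian. For powers of the norm, Graf and Luschgy [6] determine the limit for a class of self-similar distributions. In the theory of neural nets the exponent of $p$ is called the magnification, and learning rules are modified in order to control it (Villmann and Claussen [13]).

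The Monge–Ampère equation requires that $P$ have a density, and that this density be known. This raises two questions. Does every distribution have generalized quantiles? And could a single information function, necessarily one to which (2) does not apply, produce them for all densities at once? We answer both for strictly convex Lipschitz $f$ and distributions with finite first moment and infinite support.

1. Generalized quantiles exist exactly when the closed support of $P$ has no isolated points. Every probability measure on the non-isolated points is the limit of the prototypes for some continuously differentiable $f$, and there are no other limits (Theorem 1).

2. There is no universal information function. Wherever the limits exist, the map from $P$ to the limit of its prototypes contracts Hilbert's projective metric by the factor $d/(2+d)$. For continuous density ratios, bounded and bounded away from $0$, the existence of two limits forces a power law with exponent $s/(2+s)$, $s\in[0,d]$ (Theorem 2). Neither smoothness of $f$ nor regularity of $P$ is needed.

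3. Every $s\in[0,d]$ occurs. For each $s$, one function $f$ produces the limit density proportional to $p^{s/(2+s)}$ for all continuous positive densities $p$ on the unit cube (Theorem 3).

**Notation.** $\mathcal C$ is the set of convex Lipschitz functions on $\mathbb R^d$, and $\mathcal F$ consists of its strictly convex elements. For compactly supported $P$ the Lipschitz condition is no restriction. Indeed, (1) involves $f$ only on a ball $\{\|x\|\le R\}$ containing the support. On this ball a strictly convex $f:\mathbb R^d\to\mathbb R$ agrees with an element of $\mathcal F$: take the supremum of its supporting affine functions at points of the ball and add $(\sqrt{1+\|x\|^2}-\sqrt{1+R^2})_+$.

A *distribution* $P$ always has a finite first moment and an infinite closed support $S$. The set of non-isolated points of $S$ is $S'$. For an arbitrary probability measure $Q$ we write $Q_f(P)=Q$ if $\hat Q_n\to Q$ weakly for every choice of optimal partitions. We say that $f$ *represents* $P$ if $Q_f(P)=P$. Two probability measures $P,P'$ are *comparable* if $aP\le P'\le bP$ for some $0<a\le b<\infty$. The restriction of a measure $\mu$ to $A$ is $\mu_{|A}$, and $\mathcal L^d$ is Lebesgue measure.

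A *tangent* of $f\in\mathcal F$ is a supporting affine function. It has exactly one contact point. A *quantizer* is a finite nonempty set $\mathcal A$ of tangents, and $u_{\mathcal A}=f-\max\mathcal A$. An element of $\mathcal A$ which attains the maximum at $x$ is a *winner* of $x$. By Lemma 1, $\Delta_n(f,P)$ is the minimum of $\int u_{\mathcal A}dP$ over $|\mathcal A|\le n$, and the prototypes are the contact points of the minimizers. We call these minimizers *$n$-optimal*.

For convex $g$ put $\delta_g(x,y)=g(x)+g(y)-2g((x+y)/2)$. This vanishes exactly when $g$ is affine on the segment $[x,y]$. For a tangent $\ell$ we have $\delta_f(x,y)\le (f-\ell)(x)+(f-\ell)(y)$, and hence

$$\delta_f(x,y)\le u_{\mathcal A}(x)+u_{\mathcal A}(y)\quad\text{if $x$ and $y$ have a common winner.}\tag{3}$$

If $f$ is $L$-Lipschitz, then $u_{\mathcal A}$ is nonnegative and $2L$-Lipschitz. For $x$ in the support of a finite measure $\mu$ and $r>0$ this gives

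$$u_{\mathcal A}(x)\le 2Lr+\frac1{\mu(B(x,r))}\int u_{\mathcal A}\,d\mu.\tag{4}$$

Sections 2, 3 and 4 contain the three theorems in turn. The lemmas are collected in Section 5.

## 2 Prescribing the asymptotic distribution of prototypes

**THEOREM 1.** *Let $P$ be a distribution and $Q$ a probability measure on $\mathbb R^d$. The following are equivalent.*

1. *$Q(S')=1$.*
2. *$Q_f(P)=Q$ for some $f\in\mathcal F$.*
3. *There is a continuously differentiable $f\in\mathcal F$ such that $Q_f(P')=Q$ for every $P'$ comparable to $P$.*

Isolated points of $S$ are atoms of $P$. Taking $Q=P$ therefore settles the first question.

**COROLLARY 1.** *A distribution is represented by some $f\in\mathcal F$ if and only if its closed support has no isolated points. In particular, every nonatomic probability measure with finite first moment is represented by a continuously differentiable $f\in\mathcal F$.*

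The function $f$ will be a very rapid limit of polyhedral functions. Closeness to polytopes is a familiar source of irregular approximation rates (Gruber and Kenderov [8]). Here we have to control the optimal quantizers for all large $n$, so the affine pieces are added essentially one at a time.

We equip $\mathcal C$ with the metric given by $\|g\|_*=\sup_x|g(x)|/(1+\|x\|)$. A convex function has Lipschitz constant at most $\|g\|_*$, so $\mathcal C$ is complete. A function is *polyhedral* if it is the maximum of finitely many affine functions, and its *size* is the least number of them needed. We say that $g$ *separates* a finite set $Z$ if $\delta_g(z,z')>0$ for all distinct $z,z'\in Z$. This is an open property of $g$. Put

$$U_k=\{g\in\mathcal C\mid \delta_g(x,y)>0\text{ whenever }\|x\|\le k,\ \|x-y\|=1/k\},$$

$$V_k=\{g\in\mathcal C\mid \operatorname{diam}\partial g(x)<1/k\text{ whenever }\|x\|\le k\}.$$

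The set $U_k$ is open by compactness. The set $V_k$ is open because limits of subgradients are subgradients, and the same holds with the ball $\{\|x\|\le k\}$ replaced by any compact set. A function which belongs to all $U_k$ and $V_k$ is strictly convex and differentiable, hence continuously differentiable.

PROOF of THEOREM 1. Clearly *3* implies *2*. Assume *2*, let $z\notin S'$, and choose $\epsilon>0$ with $B(z,2\epsilon)\cap S\subseteq\{z\}$. By Lemma 2, for large $n$ the class of a prototype in $B(z,\epsilon)$ equals $\{z\}$ up to a null set. There is at most one such class. Thus $Q(B(z,\epsilon))=0$, which proves *1*.

Now assume *1*. Choose points $a_{k,j}\in S'$, with repetitions allowed, such that the empirical measures of $a_{k,1},\dots,a_{k,m_k}$ converge weakly to $Q$ as $k\to\infty$.

Starting from $0$, we construct a sequence of polyhedral functions, each of which can be taken arbitrarily close to its predecessor. Around each we place a closed ball of $\mathcal C$, contained in the interior of the previous ball, with radii tending to $0$. The function $f$ is the common point of these balls. Any open property of the current function can be passed on to all later functions and to $f$ by making its ball small. We then say that the property is *retained*.

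At the same time we select distinct points $z_1,z_2,\ldots\in S$. The current function $g$ will always separate the set $Z$ of points selected so far. Stage $k$ consists of three steps.

*Step 1: vertices.* Let $a$ run through the distinct points among $a_{k,1},\dots,a_{k,m_k}$, and let $\theta\in\,]0,1]$ be smaller than their mutual distances. Let $\ell_a$ be an affine piece of $g$ with $\ell_a(a)=g(a)$. For a small $\eta\in\,]0,1/(2k)[$ put

$$\lambda_a(x)=\ell_a(x)+\eta\big(1+\|x\|^2-\|x-a\|^2\big),$$

$$h(x)=\max\Big\{g(x),\ \max_a\big(\lambda_a(x)+\eta\theta\|x-a\|_\infty\big)\Big\}.$$

Each $\lambda_a$ is affine, and $\|h-g\|_*=O(\eta)$. At the point $a$, the term with index $a$ equals $g(a)+\eta(1+\|a\|^2)$. It exceeds the term with index $b\ne a$ by at least $\eta(\|a-b\|^2-\theta\|a-b\|)>0$. Hence there are disjoint cubes $W_a=\{\|x-a\|_\infty\le r\}$, of diameter less than $1/k$, such that

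$$h(x)=\lambda_a(x)+\eta\theta\|x-a\|_\infty\quad\text{on a neighborhood of }W_a.$$

Call an affine function $\ell$ a *cap* of $h$ if, for some $a$, we have $\ell(a)>h(a)$ and $\ell<h$ on $\partial W_a$. This condition is open in $(\ell,h)$. By convexity it implies $\ell<h$ outside $W_a$.

Choose $0<\eta'<\eta\theta r$, and let $\mathcal K$ be the family of the caps $\lambda_a+\eta'$. The new current function is

$$g=\max\{h,\max\mathcal K\}.\tag{5}$$

The size has increased by at most $(2d+1)m_k$. On $W_a$ all subgradients of $g$ are within $\eta\theta$ of the slope of $\lambda_a$. We retain the property

$$\operatorname{diam}\partial g(x)<1/k\quad\text{for all }x\in\bigcup_aW_a.\tag{6}$$

Let $M_k$ be the number which Lemma 5 assigns to $h$ and $k$. It is fixed before Step 2 begins.

*Step 2: new points.* We carry out a finite positive number of rounds. In each round we select, for $j=1,\dots,m_k$, one new point near $a=a_{k,j}$, as follows.

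Since $a\in S'$, there is $z\in S\setminus Z$ with $\eta\theta\|z-a\|_\infty<\eta'$. Then $z\in W_a$ and $h(z)<\lambda_a(z)+\eta'$. So $g(z)=\ell(z)$ for some $\ell\in\mathcal K$. As $g$ separates $Z$, there is at most one $z'\in Z$ with $\ell(z')=g(z')$. Take an affine function $\chi$ with $\chi(z)>0$, and with $\chi(z')<0$ if such a $z'$ exists. For small $\tau>0$, the function $\ell'=\ell+\tau\chi$ is a cap of $h$, and

$$\ell'(z)>g(z),\qquad \ell'<g\ \text{ on }Z.$$

Add $\ell'$ to $\mathcal K$. The function (5) changes by $O(\tau)$, and its size increases by at most one. It now equals $\ell'$ near $z$ and exceeds $\ell'$ on $Z$. It is therefore not affine on any segment from $z$ to a point of $Z$, and for small $\tau$ it separates $Z\cup\{z\}$.

Let $z=z_i$ be the $i$-th point selected overall, and let $n_i$ be the present size of $g$. We retain the separation of $\{z_1,\dots,z_i\}$. We also retain membership in the neighborhood which Lemma 4 gives for $g$, this set, and $c=i$.

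We perform so many rounds that the total number $T_k$ of points selected in stages $1,\dots,k$ satisfies

$$T_k\ge k\big(M_k+m_k+(2d+1)m_{k+1}\big).\tag{7}$$

*Step 3: regularization.* By Lemma 5 there are polyhedral functions $\tilde h\in U_k\cap V_k$ of size at most $M_k$ arbitrarily close to $h$. Choose $\tilde h$ so close that all elements of $\mathcal K$ are caps of $\tilde h$, and that $g=\max\{\tilde h,\max\mathcal K\}$ lies in the interior of the current ball. This is the new current function. Its size is at most $M_k+m_k+T_k$.

Outside the cubes $W_a$, the function $g$ coincides locally with $\tilde h$. Together with (6) this gives $g\in V_k$.

Suppose that $g$ is affine on $[x,y]$, where $\|x\|\le k$ and $\|x-y\|=1/k$. A piece which attains the maximum at the midpoint then attains it on the whole segment. It cannot be a cap, since the cubes have diameter less than $1/k$. It cannot be a piece of $\tilde h$, since $\tilde h\in U_k$. Hence $g\in U_k$. We retain membership in $U_k\cap V_k$, and stage $k$ is complete.

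*Conclusion.* The limit $f$ lies in $\mathcal F$ and is continuously differentiable. If $z_i$ is selected in stage $k+1$, then (7) gives $n_i\le i+T_k/k\le(1+1/k)i$. Thus

$$\limsup_{i\to\infty}n_i/i\le1.\tag{8}$$

The $j$-th point of a round of stage $k$ is within $1/k$ of $a_{k,j}$. An unfinished round of stage $k+1$ contains at most $T_k/k$ points. Hence the empirical measures of $z_1,\dots,z_i$ converge weakly to $Q$.

Let $P'$ be comparable to $P$, let $0<\epsilon<1$, and put $i=\lfloor(1-\epsilon)n\rfloor$. For large $n$ we have $n_i\le n$ by (8), and $i^{-1}P\le P'\le iP$. By Lemma 4, the points $z_1,\dots,z_i$ have distinct winners in every $n$-optimal quantizer for $(f,P')$. By Lemma 2, for those $z_j$ which lie in a fixed compact set, the distance to the corresponding prototype tends to $0$ uniformly. For continuous $\psi\ge0$ with compact support we obtain

$$\liminf_{n\to\infty}\int\psi\,d\hat Q_n\ge\lim_{n\to\infty}\frac1n\sum_{j\le i}\psi(z_j)=(1-\epsilon)\int\psi\,dQ.$$

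Therefore $\liminf\hat Q_n(G)\ge Q(G)$ for all open $G$, and $\hat Q_n\to Q$ weakly. □

## 3 Dependence on the distribution: contraction and power law

We now fix $f$ and vary $P$. For comparable probability measures, Hilbert's projective metric is

$$H(P,P')=\inf\{\log(b/a)\mid aP\le P'\le bP\}.$$

Let $\mathcal W$ be the set of continuous functions $\mathbb R^d\to\,]0,\infty[$ which are bounded and bounded away from $0$.

**THEOREM 2.** *Let $f\in\mathcal F$, let $P$ and $P'$ be comparable distributions, and assume that $Q=Q_f(P)$ and $Q'=Q_f(P')$ exist.*

1. *$Q$ and $Q'$ are comparable, and*
$$H(Q,Q')\le\frac d{2+d}\,H(P,P').\tag{9}$$

2. *Let $P'=wP$ with $w\in\mathcal W$. Then $dQ'/dQ$ is proportional to $w^{s/(2+s)}$ for some $s\in[0,d]$. If $w$ is not constant on the closed support of $Q$, then $s$ is the quantization dimension of $(f,P)$, that is,*
$$\lim_{n\to\infty}\frac{\log\Delta_n(f,P)}{\log n}=-\frac2s\qquad(=-\infty\text{ for }s=0).\tag{10}$$

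3. *In the situation of 2, suppose that the ratios $w(x)/w(y)$, with $x,y$ in the closed support of $Q$, are not all integer powers of one number. Then for every $v\in\mathcal W$ with $\int v\,dP=1$, the limit $Q_f(vP)$ exists and has $Q$-density proportional to $v^{s/(2+s)}$. If $s>0$, then also*
$$\lim_{n\to\infty}\frac{\Delta_n(f,vP)}{\Delta_n(f,P)}=\Big(\int v^{s/(2+s)}dQ\Big)^{1+2/s}.\tag{11}$$

Thus convergence of the prototypes for two suitable distributions already implies a formula of Zador's type for a whole family. The constant in (9) is sharp, since equality holds for $f=\|.\|^2$ and continuous positive densities on a cube. Taking $Q=P$ and $Q'=P'$ in (9) settles the second question.

**COROLLARY 2.** *No $f\in\mathcal F$ represents two different comparable distributions.*

The proof replaces the constraint on the number of prototypes by a penalty. Such a Lagrangian formulation was used for the entropy-constrained Theorem of Zador by Gray, Linder and Li [7]. For a finite measure $\mu\neq0$ with finite first moment, put

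$$\Phi(\mu)=\min_{n\ge1}\big(n+\Delta_n(f,\mu)\big)=\min_{\mathcal A}\Big(|\mathcal A|+\int u_{\mathcal A}\,d\mu\Big),\tag{12}$$

and let $\Phi(0)=0$. Lemma 3 lists the basic properties of $\Phi$. We write $\varphi(t)=\Phi(tP)$, so that

$$\min(1,\tau)\,\varphi(t)\le\varphi(\tau t)\le\max(1,\tau)\,\varphi(t).\tag{13}$$

Let $\mathcal A_t$ be a minimizer for $tP$, and $N(t)=|\mathcal A_t|$. Then $\mathcal A_t$ is $N(t)$-optimal, and $N(t)\to\infty$ as $t\to\infty$.

The pair $(P,Q)$ satisfies

**ASSUMPTION L**, *if for every $Q$-continuity set $A$,*

$$\lim_{t\to\infty}\Phi(tP_{|A})/\varphi(t)=Q(A).$$

Since $\varphi(t)\le\Phi(tP_{|A})+\Phi(tP_{|A^c})$, it suffices to verify that the upper limit is at most $Q(A)$ for every such $A$.

In [10, Theorem 4] the convergence of the prototypes is derived from assumptions on local errors. Our first step goes in the opposite direction.

**PROPOSITION 1.** *If $Q_f(P)=Q$, then $(P,Q)$ satisfies assumption L.*

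PROOF. Let $A$ be a continuity set, $q=Q(A)$ and $\epsilon>0$. Let $I_t(A)\subseteq\mathcal A_t$ consist of the winners of points of $A\cap S$, and put $e_t(A)=\int_Au_{\mathcal A_t}dP$. Note that $e_t(\mathbb R^d)\le\varphi(t)/t\to0$.

Choose $r$ and $R$ such that the closed set $\{\operatorname{dist}(\cdot,A)\le r\}\cup\{\|\cdot\|\ge R\}$ has $Q$-measure less than $q+\epsilon$. By Lemma 2, it contains the contact points of $I_t(A)$ for large $t$. Weak convergence, applied also to $A^c$, gives for large $t$

$$|I_t(A)|\le(q+\epsilon)N(t),\qquad |I_t(A^c)|\le(1-q+\epsilon)N(t).$$

We compare $\mathcal A_t$ in (12) with the quantizer $I_{t'}(A)\cup I_t(A^c)$, whose error is at most $e_{t'}(A)+e_t(A^c)$. For all large $t$ and $t'$ this yields

$$t\big(e_t(A)-e_{t'}(A)\big)\le(q+\epsilon)N(t')-(q-\epsilon)N(t).\tag{14}$$

Let $\theta>1$, $t_k=\theta^kt$ and $\Sigma=\sum_{k\ge0}N(t_k)/t_k$. Using $\mathcal A_{t_k}$ as a competitor at $t_{k+1}$, we get

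$$\frac{\varphi(t_k)}{t_k}-\frac{\varphi(t_{k+1})}{t_{k+1}}\ge\Big(1-\frac1\theta\Big)\frac{N(t_k)}{t_k}.$$

Hence $\Sigma\le\frac{\theta}{\theta-1}\,\varphi(t)/t$. Now apply (14) to $(t_k,t_{k+1})$, divide by $t_k$, and sum over $k$:

$$e_t(A)\le(q+\epsilon)\,\theta\,\big(\Sigma-N(t)/t\big)-(q-\epsilon)\Sigma.$$

It follows that

$$\Phi(tP_{|A})\le(q+\epsilon)N(t)+te_t(A)\le\big((q+\epsilon)\theta-(q-\epsilon)\big)\,t\,\Sigma\le\Big(\theta q+\epsilon\,\frac{\theta(\theta+1)}{\theta-1}\Big)\varphi(t).$$

Divide by $\varphi(t)$ and let $t\to\infty$, then $\epsilon\to0$, then $\theta\to1$. □

**PROPOSITION 2.** *Under assumption L, for $w\in\mathcal W$ and every $Q$-continuity set $A$,*

$$\Phi(t\,wP_{|A})=\int_A\varphi(tw(x))\,dQ(x)+o(\varphi(t))\qquad(t\to\infty).$$

PROOF. Let $\epsilon>0$. Choose finitely many disjoint compact continuity sets $K_j\subseteq A$ such that $K_0=A\setminus\bigcup_{j\ge1}K_j$ has $Q(K_0)<\epsilon$, and $w_j\le w\le(1+\epsilon)w_j$ on $K_j$, where $w_j=\min_{K_j}w$. Slightly shrunken cubes of a fine generic grid will do. With $b=\sup w$, Lemma 3 gives for large $t$

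$$\sum_{j\ge1}\Phi(tw_jP_{|K_j})\le\Phi(t\,wP_{|A})\le(1+\epsilon)\sum_{j\ge1}\Phi(tw_jP_{|K_j})+\Phi(tbP_{|K_0}).$$

By assumption L and (13), both bounds differ from $\int_A\varphi(tw)\,dQ$ by at most $(C\epsilon+o(1))\varphi(t)$, where $C$ depends only on $w$. □

The next proposition leads back from errors to prototypes, in the spirit of [10, Theorem 4]. It requires no exact power rate and includes the exponent $0$.

**PROPOSITION 3.** *Let assumption L hold. Suppose that for some $\beta\in[0,1[$,*

$$\lim_{t\to\infty}\varphi(\tau t)/\varphi(t)=\tau^\beta\quad\text{for all }\tau>0.\tag{15}$$

*Let $v\in\mathcal W$ with $\int v\,dP=1$, and put $J=\int v^\beta dQ$. Then $Q_f(vP)=J^{-1}v^\beta Q$. If $\beta>0$, then $\Delta_n(f,vP)/\Delta_n(f,P)\to J^{1/\beta}$, and there are $t_n\to\infty$ with*

$$n\sim(1-\beta)\varphi(t_n),\qquad\Delta_n(f,P)\sim\frac{\beta}{1-\beta}\,\frac n{t_n}.\tag{16}$$

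PROOF. First let $v=1$, and write $\Delta_n=\Delta_n(f,P)$. Suppose that $n+t\Delta_n\sim\varphi(t)$ along a sequence of pairs $(n,t)$ with $t\to\infty$. We always have $n+\tau t\Delta_n\ge\varphi(\tau t)$. So every accumulation point $(x,y)$ of $(n,t\Delta_n)/\varphi(t)$ satisfies $x+\tau y\ge\tau^\beta$ for all $\tau>0$, with equality at $\tau=1$. Hence

$$(n,t\Delta_n)/\varphi(t)\to(1-\beta,\beta).\tag{17}$$

In particular, $N(t)\sim(1-\beta)\varphi(t)$.

Since $N(t)=1$ for small $t$ and $N(t)\to\infty$, we can choose $t_n$ with $N(t_n)\le n<N((1+1/n)t_n)$. As $N\le\varphi$, we have $t_n\to\infty$. By (13), $n\sim N(t_n)$. Therefore

$$\varphi(t_n)\le n+t_n\Delta_n\le\varphi(t_n)+n-N(t_n)=(1+o(1))\varphi(t_n).$$

Thus (17) applies to $(n,t_n)$. For $\beta>0$ this proves (16).

Let $G$ be open and $\epsilon>0$. Choose disjoint compact continuity sets $K_1\subseteq G$ and $K_2$, whose measures $q_i=Q(K_i)$ satisfy $q_1\ge Q(G)-\epsilon$ and $q_1+q_2\ge1-\epsilon$. For an $n$-optimal quantizer $\mathcal A$, let $\nu_i$ be the number of winners of points of $K_i\cap S$, and let $e_i=t_n\int_{K_i}u_{\mathcal A}dP$. For large $n$, Lemma 2 shows that the two groups of winners are disjoint and that the prototypes of the first group lie in $G$. Moreover, $\nu_i+\tau e_i\ge\Phi(\tau t_nP_{|K_i})$.

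Any accumulation point $(x_1,y_1,x_2,y_2)$ of $(\nu_1,e_1,\nu_2,e_2)/\varphi(t_n)$ therefore satisfies

$$x_i+\tau y_i\ge q_i\tau^\beta,\qquad x_1+y_1+x_2+y_2\le1.$$

It follows that $x_1+y_1\le q_1+\epsilon$, and $(1-\tau)x_1\ge q_1(\tau^\beta-\tau)-\epsilon$ for $\tau<1$. Thus

$$(1-\beta)\liminf_{n\to\infty}\hat Q_n(G)\ge\frac{(Q(G)-\epsilon)(\tau^\beta-\tau)-\epsilon}{1-\tau}.$$

Letting $\epsilon\to0$ and then $\tau\uparrow1$ gives $\liminf\hat Q_n(G)\ge Q(G)$. Hence $Q_f(P)=Q$.

For general $v$, Proposition 2 and (15) give $\Phi(t\,vP_{|A})/\varphi(t)\to\int_Av^\beta dQ$ for continuity sets $A$. So the case already treated applies to the pair $(vP,J^{-1}v^\beta Q)$. Its sequence $t_n'$ satisfies $J\varphi(t_n')\sim\varphi(t_n)$. If $\beta>0$, then (15) and the monotonicity of $\varphi$ imply $t_n/t_n'\to J^{1/\beta}$. Now (16) gives the limit of the ratio of the errors. □

PROOF of THEOREM 2. By Proposition 1, both $(P,Q)$ and $(P',Q')$ satisfy assumption L. In this proof, continuity sets are understood with respect to both $Q$ and $Q'$. Applying assumption L to a bounded continuity set of positive $Q$-measure, we obtain from Lemma 3

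$$\varphi(t)=O(t^{d/(2+d)}).\tag{18}$$

*1.* Let $aP\le P'\le bP$ with $a<b$, and put $\kappa=\liminf_{t\to\infty}\varphi(bt)/\varphi(at)$. Then $\kappa\le(b/a)^{d/(2+d)}$, since otherwise iteration would contradict (18). Choose a sequence $t\to\infty$ along which this lower limit is attained and $\Phi(tP')/\varphi(at)$ converges to some $\lambda\in[1,\kappa]$. From

$$\Phi(atP_{|A})\le\Phi(tP'_{|A})\le\Phi(btP_{|A})$$

we get $Q(A)\le\lambda Q'(A)\le\kappa Q(A)$ for continuity sets, and hence for all Borel sets. So $H(Q,Q')\le\log\kappa$, which proves (9).

*2.* Put $\rho_t(x)=\varphi(tw(x))/\int\varphi(tw)\,dQ$. Proposition 2 and assumption L for $(P',Q')$ give $\int_A\rho_t\,dQ\to Q'(A)$ for all continuity sets $A$. By (13), the functions $\rho_t$ are equicontinuous, uniformly bounded, and uniformly bounded away from $0$. Each of their locally uniform accumulation points is a continuous version of $dQ'/dQ$, and is thus determined on the closed support of $Q$. On that support, $\rho_t$ therefore converges to a positive version $\rho$ of $dQ'/dQ$.

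Let $x,y$ lie in the closed support of $Q$. If $w(x)=w(y)$, then $\rho(x)=\rho(y)$. This settles the case of constant $w$. If $\tau=w(x)/w(y)>1$, then

$$\varphi(\tau t)/\varphi(t)\to\rho(x)/\rho(y).\tag{19}$$

By iteration and monotonicity, the limit $\beta=\lim_{t\to\infty}\log\varphi(t)/\log t$ exists and satisfies $\tau^\beta=\rho(x)/\rho(y)$. It does not depend on $x$ and $y$, so $\rho$ is proportional to $w^\beta$. By (18), $\beta=s/(2+s)$ for some $s\in[0,d]$.

For (10), first let $\gamma>\beta$ and $t=n^{1/\gamma}$. For large $n$ we have $N(t)\le\varphi(t)\le n$, and so $\Delta_n(f,P)\le\varphi(t)/t\le n^{1-1/\gamma}$. Next let $0<\gamma<\beta$ and $t=(2n)^{1/\gamma}$. For large $n$ we have $n+t\Delta_n(f,P)\ge\varphi(t)\ge2n$, and so $\Delta_n(f,P)\ge n(2n)^{-1/\gamma}$. Since $1-1/\beta=-2/s$, (10) follows.

*3.* The numbers $\tau>0$ with $\varphi(\tau t)/\varphi(t)\to\tau^\beta$ form a multiplicative group, which is closed by (13). By (19) it contains the ratios $w(x)/w(y)$. Every proper closed subgroup of $]0,\infty[$ is cyclic. Hence (15) holds, and Proposition 3 applies. □

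## 4 Quantization problems of fractional dimension

In [10] the number $s$ is the dimension of a regular set, and so an integer. Without smoothness of $f$, every value permitted by Theorem 2 occurs, already on a cube.

**THEOREM 3.** *For every $s\in[0,d]$ there is an $f\in\mathcal F$ with the following property. If $P$ is a distribution on $[0,1]^d$ with a continuous and strictly positive density $p$, then $Q_f(P)$ exists and has a density on $[0,1]^d$ proportional to $p^{s/(2+s)}$. If $s>0$, there is also a constant $C\in\,]0,\infty[$, independent of $P$, such that*

$$\lim_{n\to\infty}n^{2/s}\Delta_n(f,P)=C\Big(\int p^{s/(2+s)}d\mathcal L^d\Big)^{1+2/s}.\tag{20}$$

PROOF. Let $I=[0,1]^d$ and $U=\mathcal L^d_{|I}$. For $s=0$, apply Theorem 1 with $P=Q=U$. For $s=d$, take $f=\|.\|^2$ on $I$; the assertions are then classical [5, Theorems 6.2 and 7.5].

For $0<s<d$ we use a random function and the subadditive method for Euclidean functionals (see Steele [12]). Put $\alpha=s/(2d-s)\in\,]0,1[$ and $\beta=s/(2+s)$, so that $d+1+1/\alpha=d/\beta$. Let $X_1,\dots,X_d$ be independent $\alpha$-stable subordinators without drift, normalized so that jumps larger than $m$ occur at rate $m^{-\alpha}$. Define

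$$f(x)=\sum_{i=1}^d\int_0^{x_i}X_i(r)\,dr,\qquad x\in[0,\infty[^d.$$

Almost surely the $X_i$ are strictly increasing. On each cube, $f$ agrees with an element of $\mathcal F$, obtained by continuing the $X_i$ as bounded strictly increasing functions on $\mathbb R$. If $X_i$ has a jump larger than $m$ in $[x_i+\eta,\,y_i-\eta]$, where $\eta>0$, then

$$\delta_f(x,y)\ge m\eta.\tag{21}$$

Let $D$ be a cube of side $\sigma$ in the orthant. By (1) and (12), $\Phi(t\mathcal L^d_{|D})$ is an upper semicontinuous function of $f_{|D}$ in the uniform norm, and hence measurable. It does not change when an affine function is added to $f$. It therefore depends only on the increments of each $X_i$ within the $i$-th side of $D$.

Put $Y_T=T^{-d}\Phi(\mathcal L^d_{|[0,T]^d})$. Modulo affine functions, $f(x_0+r\,\cdot)$ has the law of $r^{1+1/\alpha}f$. Taking $r=t^{-\beta/d}$, we obtain

$$\Phi(t\mathcal L^d_{|D})\overset{\text{law}}{=}\sigma^dt^\beta\,Y_T,\qquad T=\sigma t^{\beta/d}.\tag{22}$$

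*Step 1: the mean.* Let $J_i$ be the number of jumps of $X_i$ in $[0,1]$ which are larger than $1$, and let $R_i$ be the sum of its other jumps there. Cutting $I$ at the large jumps gives

$$Y_1\le\prod_i(1+J_i)+\sum_iR_i.$$

So $Y_1$ is square integrable. By subadditivity, $(Y_T)_{T\ge1}$ is bounded in $L^2$, and $\mathbb EY_T\le(\lceil T/K\rceil K/T)^d\,\mathbb EY_K$ for $K\ge1$. Hence $\mathbb EY_T\to c:=\inf_{K\ge1}\mathbb EY_K$.

We show that $c>0$. For an integer $K$, consider the cubes $2j+I$ with $j\in\{0,\dots,K-1\}^d$. Call such a cube good if every $X_i$ has a jump larger than $1$ in $[2j_i+4/3,\,2j_i+5/3]$. This has probability $(1-e^{-1/3})^d$. By (21), $\delta_f\ge1/3$ for points in different good cubes.

For any quantizer $\mathcal A$, each good cube either contributes at least $1/6$ to the error or contains a point with $u_{\mathcal A}<1/6$. By (3), such points in different good cubes have different winners. So $(2K)^dY_{2K}$ is at least one sixth of the number of good cubes, and $c>0$.

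*Step 2: almost sure upper bounds.* Fix a cube $D\subseteq I$, $\theta>1$ and $\epsilon\in[0,1[$. Let $t_k=\theta^k$ and $M=k^2$. Divide $D$ into $M^d$ congruent cubes, and shrink each about its center by the factor $1-\epsilon$. Let $\Sigma_k(D,\epsilon)$ be the sum of $\Phi(t_k\mathcal L^d_{|D'})$ over the resulting cubes $D'$.

The summands have the law (22), with $T\to\infty$ as $k\to\infty$. Two of them are independent unless the cubes have the same side in some coordinate. This happens for at most a fraction $d/M$ of the pairs. Thus $t_k^{-\beta}\Sigma_k(D,\epsilon)$ has variance $O(k^{-2})$. By Chebyshev's inequality and the Borel–Cantelli lemma,

$$t_k^{-\beta}\Sigma_k(D,\epsilon)\to c\,(1-\epsilon)^d\mathcal L^d(D)\quad\text{a.s.}\tag{23}$$

Take $\epsilon=0$, use subadditivity and monotonicity in $t$, and let $\theta\downarrow1$ through the rationals. Almost surely, for all cubes $D\subseteq I$ with rational vertices,

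$$\limsup_{t\to\infty}t^{-\beta}\Phi(tU_{|D})\le c\,U(D).\tag{24}$$

*Step 3: the almost sure lower bound.* Take $D=I$ and $\epsilon>0$. In each coordinate, the shrunken cubes are separated by gaps of length $\epsilon/M$. The probability that the middle third of some gap contains no jump larger than $M^{-2/\alpha}$ is at most $dMe^{-\epsilon M/3}$, which is summable in $k$. By (21), almost surely for all large $k$, points in different shrunken cubes satisfy

$$\delta_f(x,y)\ge\tfrac{\epsilon}{3}\,k^{-2-4/\alpha}.\tag{25}$$

Let $\mathcal A$ be a minimizer in (12) for $t_kU$. By Lemma 3, $\int u_{\mathcal A}dU=O(t_k^{-2/(2+d)})$, with an almost surely finite constant. Inequality (4) with $r=t_k^{-2/((2+d)(1+d))}$ gives $\sup_Iu_{\mathcal A}=O(r)$, which is exponentially small in $k$. By (3) and (25), different shrunken cubes eventually have no common winner. Hence $\Phi(t_kU)\ge\Sigma_k(I,\epsilon)$ for large $k$. Combine this with (23) and (24), and let $\epsilon\downarrow0$ and $\theta\downarrow1$ through the rationals. We obtain

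$$\Phi(tU)\sim c\,t^\beta\quad\text{a.s.}\tag{26}$$

*Step 4.* Fix a realization for which (24) and (26) hold, and extend $f_{|I}$ to an element of $\mathcal F$. If $A$ is a $U$-continuity set, then $\bar A\cap I$ can be covered by finitely many rational cubes in $I$ of total volume arbitrarily close to $U(A)$. So $(U,U)$ satisfies assumption L, and (26) gives (15).

Apply Proposition 3 with an extension $v\in\mathcal W$ of $p$. This gives the limit of the prototypes. By (16) and (26), $\Delta_n(f,U)\sim Cn^{1-1/\beta}=Cn^{-2/s}$ for some $C\in\,]0,\infty[$, and (20) follows. □

The functions constructed for $0<s<d$ are not differentiable. We do not determine which pairs $(s,Q)$ with $s>0$ can occur in Theorem 2 for a given $P$.

## 5 Auxiliary results

In Lemmas 1–3, $f\in\mathcal F$ has Lipschitz constant $L$, and $\mu\ne0$ is a finite measure with finite first moment and closed support $S$. The first lemma is the known equivalence of the primal and the dual problem [11]. We include the short proof for our class of functions.

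**LEMMA 1.** *We have $\Delta_n(f,\mu)=\min_{|\mathcal A|\le n}\int u_{\mathcal A}d\mu$, and $\Delta_n(f,\mu)\to0$. If $S$ is infinite, then $\Delta_n(f,\mu)$ is strictly decreasing, and optimal partitions have $n$ classes with distinct means. In that case the sets of these means are exactly the sets of contact points of $n$-optimal quantizers. Each such tangent is a winner almost everywhere on its class.*

PROOF. Given a partition, take tangents $\ell_i$ at its means. Then $\int u_{\mathcal A}d\mu\le\sum_i\int_{B_i}(f-\ell_i)d\mu$, which is the error of the partition. Equality holds only if $\ell_i$ is a winner almost everywhere on $B_i$.

Conversely, given affine minorants $\ell_i$, partition the space according to which of them is largest. The error of this partition is at most $\int f\,d\mu-\sum_i\mu(B_i)\ell_i(p_i)=\int(f-\max_i\ell_i)d\mu$. Equality holds only if $\ell_i(p_i)=f(p_i)$ for every class of positive mass.

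Tangents have bounded slopes, and their values at $0$ are bounded above. Along a subsequence of a minimizing sequence, each of them tends to an affine minorant or to $-\infty$. Fatou's lemma then shows that the minimum is attained. Tangents at a dense sequence of points give $\Delta_n\to0$ by dominated convergence.

If $S$ is infinite, some class can be split by a hyperplane into two parts with different means, which strictly lowers the error. Classes with equal means can be merged without changing the error. The remaining assertions follow. □

**LEMMA 2.** *Let $\mathcal A_k$ be quantizers with $\int u_{\mathcal A_k}d\mu\to0$, and let $R,\epsilon>0$. For large $k$ the following holds. If $p$ is the contact point of a winner in $\mathcal A_k$ of $x\in S$, and $\min(\|x\|,\|p\|)\le R$, then $\|x-p\|<\epsilon$.*

PROOF. By (4) and the common Lipschitz bound, $u_k=u_{\mathcal A_k}$ tends to $0$ uniformly on bounded subsets of $S$. Suppose that the assertion fails along a subsequence, for points $x_k$, winners $\ell_k$ and contact points $p_k$.

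If $(x_k)$ has a bounded subsequence, pass to it, and let $y_k\in[x_k,p_k]$ be at distance $\epsilon$ from $x_k$. By convexity, $(f-\ell_k)(y_k)\le u_k(x_k)$. Hence $\delta_f(x_k,y_k)\le2u_k(x_k)\to0$, contrary to strict convexity.

Otherwise we may assume that $\|x_k\|\to\infty$, that $p_k\to p$, that $\ell_k$ tends to a tangent $\ell$ at $p$, and that $(x_k-p)/\|x_k-p\|\to e$. Fix $j$ and put $y_j=p+\|x_j-p\|e$. The tangent $\ell_k$ is a winner on the whole segment $[p_k,x_k]$, whose distance from $y_j$ tends to $0$ as $k\to\infty$. So $u_k(y_j)\to(f-\ell)(y_j)$, while $u_k(x_j)\to0$. Therefore

$$(f-\ell)(y_j)\le2L\|y_j-x_j\|=o(\|x_j-p\|)\qquad(j\to\infty).$$

But $r\mapsto(f-\ell)(p+re)$ is convex, vanishes at $0$ and is positive at $1$. It thus grows at least linearly, a contradiction. □

**LEMMA 3.**

1. *$\Phi$ is monotone and subadditive, and $\Phi(\tau\mu)\le\tau\Phi(\mu)$ for $\tau\ge1$. As $t\to\infty$, $\Phi(t\mu)=o(t)$. If $S$ is infinite, the cardinality of the minimizers for $t\mu$ tends to infinity.*
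2. *If $K_1,\dots,K_m$ are disjoint compact sets, then $\Phi(t\mu)\ge\sum_j\Phi(t\mu_{|K_j})$ for all large $t$.*
3. *If $S$ is compact, then $\Phi(t\mu)=O(t^{d/(2+d)})$ as $t\to\infty$.*

PROOF. *1.* Subadditivity follows by taking unions of quantizers. The other statements follow from (12) and Lemma 1.

*2.* The minimizers for $t\mu$ satisfy $\int u_{\mathcal A}d\mu\le\Phi(t\mu)/t\to0$. By Lemma 2, the sets of winners of the sets $K_j\cap S$ are eventually disjoint. Use them as quantizers for the measures $t\mu_{|K_j}$.

*3.* This is the argument of Dudley [4] and of Bronshtein and Ivanov [3], written for functions. Let $0<\epsilon\le1$. Among the pairs $(x,y)$ with $x\in S$ and $y\in\partial f(x)$, take a maximal family $(x_i,y_i)$ whose sums $x_i+y_i$ are $\epsilon$-separated. It has $O(\epsilon^{-d})$ elements. Let $\ell_i$ be the tangent at $x_i$ with slope $y_i$. For every pair $(x,y)$ there is an $i$ with

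$$f(x)-\ell_i(x)\le\langle x-x_i,y-y_i\rangle\le\tfrac14\|x+y-x_i-y_i\|^2\le\epsilon^2/4.$$

Take $\epsilon=t^{-1/(2+d)}$. □

The last two lemmas use the notation of Section 2.

**LEMMA 4.** *Let $P$ be a distribution with closed support $S$, and let $c\ge1$. Let $g$ be a polyhedral function of size $n_0$ which separates a finite set $Z\subseteq S$. Then $g$ has a neighborhood in $\mathcal C$ with the following property. If $f\in\mathcal F$ lies in it, $P'$ is a distribution with $c^{-1}P\le P'\le cP$, and $n\ge n_0$, then no two points of $Z$ have a common winner in an $n$-optimal quantizer for $(f,P')$.*

PROOF. Let $\|f-g\|_*\le\eta\le1$. Then $f$ has Lipschitz constant at most $\|g\|_*+1$. The partition according to the pieces of $g$ has error $0$ for $g$. By (1), its error for $(f,P')$ is at most $2\eta\int(1+\|x\|)dP'$. An $n$-optimal quantizer $\mathcal A$ therefore satisfies

$$\int u_{\mathcal A}\,dP\le2c^2\eta\int(1+\|x\|)\,dP.$$

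By (4), $\max_Zu_{\mathcal A}\to0$ as $\eta\to0$, uniformly in $f$, $P'$, $n$ and $\mathcal A$. For distinct $z,z'\in Z$ we also have $\delta_f(z,z')\to\delta_g(z,z')>0$. Now apply (3). □

**LEMMA 5.** *For every polyhedral $h$ and every $k$ there is a number $M$ such that each neighborhood of $h$ contains a polyhedral function in $U_k\cap V_k$ of size at most $M$.*

PROOF. Let $L$ be the Lipschitz constant of $h$. Choose $0<r<1/(k\sqrt d)$ and an integer $J$ with $Jr\ge\max(k,L)+1$. The polyhedral function

$$\psi(x)=\sum_{i=1}^d\sum_{|j|\le J}|x_i-jr|$$

is not affine on any segment of length $1/k$ in $\{\|x\|\le Jr\}$. Hence $h_1=h+\eta\psi\in U_k$ for every $\eta>0$, and $h_1\to h$ as $\eta\to0$. Write $h_1=\max_{i\le N}\ell_i$, where $N$ is the product of the sizes of $h$ and $\psi$. For small $\eta$, the slopes $y_i$ of the $\ell_i$ have norm at most $L+1$.

With $^c$ denoting the convex conjugate and $\eta'>0$, put $h_2=(h_1^c+\eta'\psi)^c$. Explicitly,

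$$h_2(x)=\max_\lambda\Big\{\sum_i\lambda_i\ell_i(x)-\eta'\psi\Big(\sum_i\lambda_iy_i\Big)\Big\},$$

where $\lambda$ runs through the probability simplex in $\mathbb R^N$. Thus $h_2\to h_1$ uniformly as $\eta'\to0$, and $h_2\in U_k$ for small $\eta'$.

At most $d(2J+1)$ hyperplanes, which do not depend on $x$, cut the simplex into polytopes on which the expression in braces is affine in $\lambda$. The maximum is attained at one of their vertices. So $h_2$ is polyhedral, and its size is bounded in terms of $N$, $d$ and $J$ only.

Finally, $h_2^c=h_1^c+\eta'\psi$ is affine on the compact convex set $\partial h_2(x)\subseteq\operatorname{co}\{y_1,\dots,y_N\}$. Both summands are convex, so $\psi$ is affine there too. Hence $\operatorname{diam}\partial h_2(x)<1/k$, and $h_2\in V_k$. □
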